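\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of convergence of policy iteration]
{A short proof of the convergence of discrete policy iteration for
nonconvex viscous Hamilton--Jacobi equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guo, Tran and Zhang proved that policy iteration converges exponentially for
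an explicit finite difference approximation of nonconvex viscous
Hamilton--Jacobi equations with bounded Lipschitz data and diagonal,
uncontrolled diffusion. We give a short proof, in which one variance inequality
is applied to a weighted sum of the squared errors of all the iterates. It
needs only the CFL condition and a positive lower bound on the numerical
diffusion, and it gives a smaller constant. For monotone schemes, we also
recover and improve their discretization error bounds by an exponential
mollification.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Settings}
This paper concerns policy iteration (PI) for the terminal value problem
\begin{equation}\label{HJ}
\begin{cases}
\partial_t v+H(t,x,\nabla v)+\frac12\sum_{i=1}^d\Sigma_i(t,x)\,\partial_{x_i}^2v=0
 &\text{in }(0,T)\times\R^d,\\
v(T,\cdot)=g&\text{on }\R^d,
\end{cases}
\end{equation}
in the framework of Guo, Tran and Zhang \cite{GTZ}. The horizon $T>0$ is fixed,
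the coefficients $\Sigma_i=\sigma_i^2$ may vanish, and
\[
H(t,x,p):=\max_{b\in B}\min_{a\in A}L(t,x,p)(a,b),\qquad
L(t,x,p)(a,b):=c(t,x,a,b)+p\cdot f(t,x,a,b).
\]
Here $A$ and $B$ are compact subsets of Euclidean spaces, and $c$, $f$, $g$ and
$\sigma=\diag(\sigma_1,\dots,\sigma_d)$ are bounded and Lipschitz continuous.
We write $\|\cdot\|_\infty$ for the supremum of the Euclidean norm, and
$\|\cdot\|_{\Lip}$ for this quantity plus the Lipschitz constant.

The equation comes from a zero-sum game with state dynamics
\begin{equation}\label{SDE}
dX_s=f(s,X_s,a_s,b_s)\,ds+\sigma(s,X_s)\,dW_s,\qquad X_t=x,
\end{equation}
where $W$ is a Brownian motion in $\R^d$. By Fleming and Souganidis \cite{FS},
problem \eqref{HJ} has a unique bounded, uniformly continuous viscosity
solution, namely
\begin{equation}\label{game}
v(t,x)=\inf_{\gamma}\sup_{b}\,
\E\left[\int_t^Tc(s,X_s,a_s,b_s)\,ds+g(X_T)\right],\qquad a=\gamma[b].
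\end{equation}
In this formula $b$ ranges over progressively measurable $B$-valued controls,
and $\gamma$ over nonanticipating maps from these to $A$-valued controls. The
game is used only in Lemma \ref{L.w}.

PI freezes a pair of feedback controls, solves the resulting linear equation,
and chooses the next pair to be optimal for the gradient of that solution. Since
gradients need not exist when the diffusion degenerates, the iteration is run on
a grid.

\subsection{Discrete space-time schemes}
Let $\tau,h\in(0,1)$, with $T/\tau$ an integer, and put
$\Omega:=\{0,\tau,\dots,T\}\times h\Z^d$. The difference quotients are
\begin{align*}
\partial_t^\tau\varphi&:=\frac{\varphi(t,x)-\varphi(t-\tau,x)}{\tau},&
\nabla_i^h\varphi&:=\frac{\varphi(t,x+he_i)-\varphi(t,x-he_i)}{2h},\\
D_i^h\varphi&:=\frac{\varphi(t,x+he_i)-\varphi(t,x)}{h},&
\Delta_i^h\varphi&:=\frac{\varphi(t,x+he_i)-2\varphi(t,x)+\varphi(t,x-he_i)}{h^2},
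\end{align*}
and $\nabla^h:=(\nabla^h_1,\dots,\nabla^h_d)$. Given an artificial viscosity
$\nu_h\ge0$, set $\Sigma_i^h:=\Sigma_i+\nu_h$. The discrete solution
$V:\Omega\to\R$ is determined by
\begin{equation}\label{scheme}
\partial_t^\tau V+H(t,x,\nabla^hV)+\frac12\sum_{i=1}^d\Sigma_i^h\Delta_i^hV=0
\quad\text{for }t\ge\tau,\qquad V(T,\cdot)=g.
\end{equation}

Start from any policy $(\alpha_0,\beta_0):\Omega\to A\times B$. For $n\ge0$, the
iterate $V_n:\Omega\to\R$ solves
\begin{equation}\label{PI}
\partial_t^\tau V_n+L(t,x,\nabla^hV_n)(\alpha_n,\beta_n)
+\frac12\sum_{i=1}^d\Sigma_i^h\Delta_i^hV_n=0
\quad\text{for }t\ge\tau,\qquad V_n(T,\cdot)=g.
\end{equation}
At each grid point, $\beta_{n+1}$ is then any maximizer of
$b\mapsto\min_aL(t,x,\nabla^hV_n)(a,b)$, and $\alpha_{n+1}$ is any minimizer of
$a\mapsto L(t,x,\nabla^hV_n)(a,\beta_{n+1})$. All that we use about this choice
is
\begin{equation}\label{greedy}
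L(t,x,\nabla^hV_n)(\alpha_{n+1},\beta_{n+1})=H(t,x,\nabla^hV_n).
\end{equation}

Two conditions on the scheme will appear:
\begin{align}
\tau\sum_{i=1}^d\Sigma_i^h&\le h^2&&\text{on }\Omega,\label{CFL}\\
h|f_i|&\le\Sigma_i^h&&\text{on }\Omega\times A\times B,\quad 1\le i\le d.\label{mon}
\end{align}
They are the two parts of the monotonicity assumption \cite[(1.12)]{GTZ}.

\subsection{Main results}
The first result is the convergence of PI. Let
$M:=\max\{\|c\|_\infty,\|f\|_\infty\}$.

\begin{theorem}\label{T.PI}
Assume \eqref{CFL}, and let $\lambda>0$ satisfy $\Sigma_i^h\ge\lambda$ on
$\Omega$ for all $i$. Then, for every $\theta>0$ and $n\ge0$,
\begin{equation}\label{main}
\sup_\Omega|V_n-V|^2\le
\theta^{-n-1}e^{3(1+4\theta)M^2T/\lambda}\left(\|g\|_\infty^2+T\lambda\right).
\end{equation}
In particular,
\[
\sup_\Omega|V_n-V|^2\le C_h2^{-n-1},\qquad
C_h:=e^{27M^2T/\lambda}\left(\|g\|_\infty^2+T\lambda\right).
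\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem 1.1]{GTZ}, which is the last estimate with the
larger constant
\[
e^{C_1T/\lambda}\left(12\|g\|_\infty^2+T\lambda\right),\qquad
C_1=48\max\{\|c\|_\infty^2,2d\|f\|_\infty^2\}.
\]
That theorem also assumes \eqref{mon} and a further restriction
\cite[(1.14)]{GTZ} on $\tau$. Neither is needed here. Moreover, if
$\kappa:=M^2T/\lambda>0$, the choice $\theta=(n+1)/(12\kappa)$ gives the
superexponential bound
\[
\sup_\Omega|V_n-V|^2\le e^{3\kappa}\left(\|g\|_\infty^2+T\lambda\right)
\left(\frac{12e\kappa}{n+1}\right)^{n+1},
\]
which depends on the mesh only through $\lambda$.
\end{remark}

PI goes back to Howard \cite{Howard}. For control problems with one player,
exponential convergence was proved in \cite{KSS} for diffusions, and in
\cite{TTZ} for discretized deterministic problems. Superexponential rates for
entropy-regularized problems appear in \cite{MWZ}.

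The closest argument to ours is the original one in \cite{GTZ}. It derives a
Bernstein-type inequality for each squared error, and solves an auxiliary linear
problem for each $n$, with the weighted squared gradient of the error as source.
The maximum principle shows that these auxiliary solutions contract. A second
Bernstein argument, with two more auxiliary problems, bounds the first of them.
Such auxiliary solutions are also used in \cite[Theorem 3.1]{GGKTZ} for Newton's
method in the continuous setting. For the continuous equation on a torus,
\cite[Theorem 3.6]{YK} gives an $L^2$ estimate with an arbitrary geometric
ratio, again by a recursion in $n$ and a separate initial bound.

From \cite{GTZ} we keep the idea of squaring the error so that the diffusion
absorbs the gradient terms, and the way of using \eqref{greedy}. The
simplification is to sum over $n$ first. We show that
\[
\Phi=V^2+\sum_{n=0}^N\theta^{n+1}(V_n-V)^2
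\]
satisfies a closed inequality over one time step. It equals $g^2$ at time $T$,
so the theorem follows by stepping backward in time. There is no auxiliary
problem and no recursion in $n$, and the term $V^2$ takes the place of the
initial bound. The Bernstein computation is replaced by the fact that the
variance over one step of a random walk controls the discrete gradient. This
fact is standard in the discretization of backward stochastic differential
equations; see, for instance, \cite{BDM,BT}.

The estimates of \cite[Corollary 1.2]{GTZ} for gradients and policies follow as
well.

\begin{corollary}\label{C.PI}
Under the hypotheses of Theorem \ref{T.PI}, for $n\ge1$ and $1\le i\le d$,
\begin{gather*}
\sup_\Omega|D_i^h(V_n-V)|^2\le C_hh^{-2}2^{1-n},\\
\sup_\Omega\left|L(t,x,\nabla^hV)(\alpha_n,\beta_n)-H(t,x,\nabla^hV)\right|^2
\le2dC_h\|f\|_\infty^2h^{-2}2^{1-n}.
\end{gather*}
\end{corollary}

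The second result, whose proof is independent of the first, bounds the
discretization error.

\begin{theorem}\label{T.disc}
Assume \eqref{CFL}, \eqref{mon} and $\nu_h\le1$. Let $\lambda\in(0,1]$ satisfy
$\Sigma_i^h\ge\lambda$ on $[0,T]\times\R^d$ for all $i$. Then
\begin{equation}\label{rate}
\sup_\Omega|V-v|\le C\left(\lambda^{-1}h^{1/2}+\nu_h^{1/2}\right),
\end{equation}
where $C$ depends only on $d$, $T$, $\|c\|_{\Lip}$, $\|f\|_{\Lip}$,
$\|\sigma\|_{\Lip}$ and $\|g\|_{\Lip}$. In particular:
\begin{itemize}
\item[(a)] If $\Sigma_i\ge c_0$ for all $i$, with $c_0\in(0,1]$, and
$\nu_h\le h$, then $\sup_\Omega|V-v|\le Cc_0^{-1}h^{1/2}$.
\item[(b)] If $h^{1/3}\le\nu_h\le1$, then $\sup_\Omega|V-v|\le C\nu_h^{1/2}$,
even for degenerate $\sigma$. For $\nu_h=h^{1/3}$ this bound is $Ch^{1/6}$.
\end{itemize}
\end{theorem}

\begin{remark}
For $g\in C^3$ and $\alpha\in(0,1)$, \cite[Theorem 1.3]{GTZ} gives the rate
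$h^{\alpha/2}$ in the nondegenerate case and $h^{2\alpha/(9+7\alpha)}$ in the
degenerate case. The viscosities for these two rates are specified in
\cite[Theorem 4.6]{GTZ}: they are $\nu_h=0$ and
$\nu_h=h^{4\alpha/(9+7\alpha)}\ge h^{1/3}$. Thus (a) and (b) contain both
results. We do not claim that our exponents are optimal.
\end{remark}

For convex equations, such bounds are obtained by inserting a mollified solution
into the scheme \cite{Krylov,BJ}. Without convexity, the error made by
mollifying $H(t,x,\nabla v)$ has no sign. In \cite{GTZ} it is controlled by
rescaled gradient H\"older and Schauder estimates. We mollify an exponential of
the solution instead and then take the logarithm. This produces a variance term
which absorbs the error, and parabolic regularity theory is needed only to know
that a classical solution exists. The construction is modeled on the Hopf--Cole
transformation, and is a smooth analogue of sup- and inf-convolution \cite{LL}.

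\subsection*{Organization of the paper}
Section \ref{S.prelim} rewrites the schemes as recursions in time. Theorem
\ref{T.PI} and Corollary \ref{C.PI} are proved in Section \ref{S.PI}, and
Theorem \ref{T.disc} in Section \ref{S.disc}.

\section{Preliminaries}\label{S.prelim}

For $U:h\Z^d\to\R$, define
\[
P_tU(x):=U(x)+\frac\tau2\sum_{i=1}^d\Sigma_i^h(t,x)\Delta_i^hU(x).
\]
Under \eqref{CFL}, $P_tU(x)$ is the mean of $U$ for the probability measure that
gives mass $\tau\Sigma_i^h(t,x)/(2h^2)$ to each of $x\pm he_i$, and the
remaining mass to $x$.

When $(t,x)$ is understood, we write $H(p):=H(t,x,p)$ and
$L_n(p):=L(t,x,p)(\alpha_n,\beta_n)$. Then \eqref{scheme} and \eqref{PI} read
\begin{equation}\label{rec}
V(t-\tau,\cdot)=P_tV+\tau H(\nabla^hV),\qquad
V_n(t-\tau,\cdot)=P_tV_n+\tau L_n(\nabla^hV_n),
\end{equation}
with the right-hand sides evaluated at time $t$. Maxima and minima preserve
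uniform bounds and Lipschitz constants, so both $F=H$ and $F=L_n$ satisfy
\begin{equation}\label{lip}
|F(p)|\le M(1+|p|),\qquad|F(p)-F(p')|\le\|f\|_\infty|p-p'|.
\end{equation}
For $n\ge1$, the function $L_n-H$ is therefore $2\|f\|_\infty$-Lipschitz, and it
vanishes at $\nabla^hV_{n-1}$ by \eqref{greedy}. Hence (compare
\cite[Lemma 2.5]{GTZ} and \cite[(13)]{YK})
\begin{equation}\label{mismatch}
|L_n(\nabla^hV)-H(\nabla^hV)|\le2\|f\|_\infty|\nabla^h(V_{n-1}-V)|,\qquad n\ge1.
\end{equation}

\section{Proof of Theorem \ref{T.PI}}\label{S.PI}

The hypotheses of Theorem \ref{T.PI} are in force in this section.

\begin{lemma}\label{L.var}
Every $U:h\Z^d\to\R$ satisfies
$(P_tU)^2+\tau\lambda|\nabla^hU|^2\le P_t(U^2)$.
\end{lemma}

\begin{proof}
Fix $x$ and let $m:=P_tU(x)$. In the variance of $U$, discard the contribution
of the point $x$, and use $(r-m)^2+(s-m)^2\ge\frac12(r-s)^2$ for each pair of
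opposite neighbors. This gives
\[
P_t(U^2)(x)-m^2=P_t\big((U-m)^2\big)(x)
\ge\frac{\tau\lambda}{4h^2}\sum_{i=1}^d\big(U(x+he_i)-U(x-he_i)\big)^2
=\tau\lambda|\nabla^hU(x)|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.PI}]
We may assume $M>0$, since otherwise $V_n=V$. Put $u_{-1}:=V$, and $u_n:=V_n-V$
for $n\ge0$. By \eqref{rec},
\[
u_n(t-\tau,\cdot)=P_tu_n+\tau\ell_n\qquad(n\ge-1),
\]
where $\ell_{-1}:=H(\nabla^hV)$ and $\ell_n:=L_n(\nabla^hV_n)-H(\nabla^hV)$ for
$n\ge0$. Adding and subtracting $L_n(\nabla^hV)$ when $n\ge0$, we obtain from
\eqref{lip} and \eqref{mismatch} that
\begin{align*}
|\ell_{-1}|&\le M\big(|\nabla^hu_{-1}|+1\big),\\
|\ell_0|&\le M\big(|\nabla^hu_0|+2|\nabla^hu_{-1}|+2\big),\\
|\ell_n|&\le M\big(|\nabla^hu_n|+2|\nabla^hu_{n-1}|\big)\qquad(n\ge1).
\end{align*}
Fix $N\ge0$, and let all sums run over $-1\le n\le N$. Square these bounds,
using $(r_1+r_2+r_3)^2\le3(r_1^2+r_2^2+r_3^2)$, and add them with weights
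$\theta^{n+1}$:
\begin{equation}\label{sum}
\sum_n\theta^{n+1}\ell_n^2\le K\Big(1+\sum_n\theta^{n+1}|\nabla^hu_n|^2\Big),
\qquad K:=3(1+4\theta)M^2.
\end{equation}

Let $\Phi:=\sum_n\theta^{n+1}u_n^2$. Applying in turn the Cauchy--Schwarz
inequality to each $P_tu_n+\tau\ell_n$, then \eqref{sum}, and then Lemma
\ref{L.var}, we get
\begin{align*}
\Phi(t-\tau,\cdot)
&\le\Big(1+\frac{K\tau}\lambda\Big)
 \sum_n\theta^{n+1}\Big((P_tu_n)^2+\frac{\tau\lambda}K\ell_n^2\Big)\\
&\le\Big(1+\frac{K\tau}\lambda\Big)
 \Big(\tau\lambda+\sum_n\theta^{n+1}\big((P_tu_n)^2+\tau\lambda|\nabla^hu_n|^2\big)\Big)\\
&\le e^{K\tau/\lambda}\big(\tau\lambda+P_t\Phi(t,\cdot)\big).
\end{align*}
Now $P_t\Phi(t,\cdot)\le\sup_x\Phi(t,x)$ and $\Phi(T,\cdot)=g^2$. After at most
$T/\tau$ steps we find
\[
\Phi\le e^{KT/\lambda}\left(\|g\|_\infty^2+T\lambda\right)\quad\text{on }\Omega.
\]
Since $\theta^{N+1}|V_N-V|^2\le\Phi$, this proves \eqref{main}. The second
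assertion is the case $\theta=2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C.PI}]
We have $|D_i^hu_n|^2\le4h^{-2}\sup_\Omega u_n^2$ and
$|\nabla^hu_{n-1}|^2\le dh^{-2}\sup_\Omega u_{n-1}^2$. Combine these bounds with
Theorem \ref{T.PI} and \eqref{mismatch}.
\end{proof}

\section{Convergence of the discrete equations}\label{S.disc}

We now assume the hypotheses of Theorem \ref{T.disc}. The letter $C$ denotes
constants that depend only on the quantities listed there.

\subsection{The approximate continuous equation}
Extend $c$, $f$ and $\sigma$ continuously to $t\in\R$, constant in time for
$t\le0$ and for $t\ge T$. The function $(\sigma_i^2+\nu_h)^{1/2}$ is at least
$\lambda^{1/2}$ and lies within $\nu_h^{1/2}$ of $|\sigma_i|$. Its Lipschitz
constant is at most that of $\sigma_i$. Let $\tilde\sigma_i$ and $\tilde g$ be
standard mollifications, at scale $h$, of this function and of $g$. With
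$\tilde\Sigma_i:=\tilde\sigma_i^2$, we have
\begin{equation}\label{tilde}
\tilde\Sigma_i\ge\lambda,\qquad
\|\tilde\sigma_i\|_{\Lip}+\|\tilde\Sigma_i\|_{\Lip}+\|\tilde g\|_{\Lip}\le C,\qquad
|\tilde\Sigma_i-\Sigma_i^h|+|\tilde g-g|\le Ch.
\end{equation}
Consider the problem
\begin{equation}\label{w}
\partial_tw+H(t,x,\nabla w)+\frac12\sum_{i=1}^d\tilde\Sigma_i\,\partial_{x_i}^2w=0
\quad\text{in }(-1,T)\times\R^d,\qquad w(T,\cdot)=\tilde g.
\end{equation}
It is uniformly parabolic, $\tilde\Sigma_i$ and $\tilde g$ are smooth with
bounded derivatives, and $H$ satisfies \eqref{lip} and is Lipschitz in $(t,x)$
with constant $C(1+|p|)$. Such a problem has a solution $w\in C^{1,2}$ with $w$,
$\partial_tw$, $\nabla w$ and $D^2w$ bounded
\cite[Chapter V, Theorem 8.1]{LSU}. We use no quantitative estimate from that
theorem. The standard bounds that we do need come from \eqref{game}, which
represents $w$ when $(\sigma,g)$ is replaced by $(\tilde\sigma,\tilde g)$.

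\begin{lemma}\label{L.w}
We have $|w-v|\le C(\nu_h^{1/2}+h)$ on $[0,T]\times\R^d$, and
\[
|w(t,x)-w(t',x')|\le C\big(|x-x'|+|t-t'|^{1/2}\big)\quad\text{on }[-1,T]\times\R^d.
\]
\end{lemma}

\begin{proof}
Replacing $\sigma_i$ by $|\sigma_i|$ does not change \eqref{HJ}, so we may assume
$\|\tilde\sigma-\sigma\|_\infty\le C(\nu_h^{1/2}+h)$. Let $X$ and $X'$ solve
\eqref{SDE} with the same controls and Brownian motion, with starting points $x$
and $x'$, and with diffusion coefficients $\tilde\sigma$ and
$\sigma'\in\{\sigma,\tilde\sigma\}$. It\^o's formula and Gronwall's inequality
give
\[
\sup_{t\le s\le T}\E|X_s-X_s'|^2\le C\big(|x-x'|^2+\|\tilde\sigma-\sigma'\|_\infty^2\big),
\]
uniformly in the controls. Insert this into \eqref{game}. The choice
$\sigma'=\sigma$, $x'=x$ gives the first assertion, and the choice
$\sigma'=\tilde\sigma$ gives $|\nabla w|\le C$.

Consequently $|H(t,x,\nabla w)|\le C$. Let $dY_s=\tilde\sigma(s,Y_s)\,dW_s$ with
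$Y_t=x$. For $t'>t$, It\^o's formula and \eqref{w} give
$|w(t,x)-\E w(t',Y_{t'})|\le C(t'-t)$. Since $\E|Y_{t'}-x|\le C(t'-t)^{1/2}$,
the estimate in time follows.
\end{proof}

\subsection{Exponential regularization}
Fix a smooth function $\zeta$ of $\eta=(r,y)\in\R\times\R^d$, compactly
supported in $\{0<r<1,\ |y|<1\}$, with $\int\zeta^2\,d\eta=1$. For
$\eps\in(0,1)$ and $z=(t,x)\in[0,T]\times\R^d$, set
\[
z_\eta:=(t-\eps^2r,\,x-\eps y),\qquad
u^\pm(z):=\pm\eps\log\int e^{\pm w(z_\eta)/\eps}\,\zeta(\eta)^2\,d\eta.
\]

\begin{proposition}\label{P.reg}
The functions $u^\pm$ are smooth on $[0,T]\times\R^d$, and satisfy there
\begin{equation}\label{der}
|u^\pm-w|\le C\eps,\qquad
|\partial_t^jD_x^ku^\pm|\le C\eps^{1-2j-k}\quad(1\le2j+k\le4),
\end{equation}
and
\begin{equation}\label{sub}
\pm\Big(\partial_tu^\pm+H(t,x,\nabla u^\pm)
+\frac12\sum_{i=1}^d\tilde\Sigma_i\,\partial_{x_i}^2u^\pm\Big)\ge-\frac{C\eps}\lambda.
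\end{equation}
\end{proposition}

\begin{proof}
Fix a sign and a point $z$, and write $u=u^\pm$. By Lemma \ref{L.w},
$|w(z_\eta)-w(z)|\le C\eps$ on the support of $\zeta$. This gives the first
bound in \eqref{der}. Up to an additive constant, $u$ equals $\pm\eps\log I$,
where $I$ is the convolution of $e^{\pm(w-w(z))/\eps}$ with the kernel
$\eps^{-d-2}\zeta^2(t/\eps^2,x/\eps)$. We have $I(z)\ge1/C$, and differentiating
the kernel gives $|\partial_t^jD_x^kI(z)|\le C\eps^{-2j-k}$. The rest of
\eqref{der} follows from the chain rule.

To prove \eqref{sub}, define
\[
m(\eta):=e^{\pm(w(z_\eta)-u(z))/\eps},\qquad
\langle\varphi\rangle:=\int\varphi\,m\,\zeta^2\,d\eta,\qquad
q(\eta):=\nabla w(z_\eta)-\nabla u(z),
\]
and $S:=\langle|q|^2\rangle^{1/2}$. Then $\langle1\rangle=1$, and $1/C\le m\le C$
on the support of $\zeta$. Differentiating the definition of $u$ gives, at $z$,
\[
\partial_tu=\langle\partial_tw(z_\eta)\rangle,\qquad
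\nabla u=\langle\nabla w(z_\eta)\rangle,\qquad
\partial_{x_i}^2u=\langle\partial_{x_i}^2w(z_\eta)\rangle\pm\eps^{-1}\langle q_i^2\rangle.
\]
Evaluate \eqref{w} at $z_\eta$ and average. This shows that the left-hand side
of \eqref{sub} equals
\begin{equation}\label{identity}
\frac1{2\eps}\sum_{i=1}^d\tilde\Sigma_i(z)\langle q_i^2\rangle\pm(R_1+R_2),
\end{equation}
where
\begin{align*}
R_1&:=\big\langle H(z,\nabla u(z))-H(z_\eta,\nabla w(z_\eta))\big\rangle,\\
R_2&:=\frac12\sum_{i=1}^d
\big\langle\big(\tilde\Sigma_i(z)-\tilde\Sigma_i(z_\eta)\big)\,
\partial_{x_i}^2w(z_\eta)\big\rangle.
\end{align*}
Since $|\nabla u|\le C$, the Lipschitz bounds on $H$ give $|R_1|\le C\eps+CS$.

In $R_2$ we integrate by parts, as in \cite[Proposition 4.4]{GTZ}. Let
$k_i(\eta):=\eps^{-1}\big(\tilde\Sigma_i(z)-\tilde\Sigma_i(z_\eta)\big)m(\eta)$.
By \eqref{tilde} and $\partial_{y_i}m=\mp m\,\partial_{x_i}w(z_\eta)$, we have
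$|k_i|+|\partial_{y_i}k_i|\le C$ on the support of $\zeta$. Hence
$|\partial_{y_i}(k_i\zeta^2)|\le C|\zeta|$. As
$\partial_{y_i}q_i=-\eps\,\partial_{x_i}^2w(z_\eta)$, it follows that
\[
|R_2|=\frac12\Big|\sum_{i=1}^d\int q_i\,\partial_{y_i}(k_i\zeta^2)\,d\eta\Big|
\le C\int|q|\,|\zeta|\,d\eta\le CS.
\]
The last step uses the Cauchy--Schwarz inequality on the support of $\zeta$, and
$m\ge1/C$. Therefore \eqref{identity} is at least
\[
\frac\lambda{2\eps}S^2-CS-C\eps\ge-\frac{C\eps}\lambda,
\]
by Young's inequality and $\lambda\le1$.
\end{proof}

\subsection{The error estimate}
Write $\calF_tU:=P_tU+\tau H(t,\cdot,\nabla^hU)$. For fixed $(a,b)$, the
expression $P_tU(x)+\tau f(t,x,a,b)\cdot\nabla^hU(x)$ gives the weights
$\tau(\Sigma_i^h\pm hf_i)/(2h^2)$ to $U(x\pm he_i)$, and the weight
$1-\tau h^{-2}\sum_i\Sigma_i^h$ to $U(x)$. These weights sum to one, and they
are nonnegative by \eqref{CFL} and \eqref{mon}. Adding $\tau c$ and taking
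$\max_b\min_a$, we obtain, for bounded $U$ and $U'$,
\begin{equation}\label{comp}
\sup_{h\Z^d}(\calF_tU-\calF_tU')\le\sup_{h\Z^d}(U-U').
\end{equation}

\begin{proof}[Proof of Theorem \ref{T.disc}]
Take $\eps:=h^{1/2}$. In \eqref{sub}, replace $\partial_t$, $\nabla$,
$\partial_{x_i}^2$ and $\tilde\Sigma_i$ by $\partial_t^\tau$, $\nabla^h$,
$\Delta_i^h$ and $\Sigma_i^h$. By Taylor's formula, \eqref{der} and
\eqref{tilde}, for $t\ge\tau$ this changes the left-hand side by at most
\[
C\big(\tau\eps^{-3}+h\eps^{-1}+h^2\eps^{-3}\big)\le C\eps/\lambda,
\]
because \eqref{CFL} implies $\tau\le h^2/\lambda$. Multiplying by $\tau$, we get
\[
\pm\big(u^\pm(t-\tau,\cdot)-\calF_tu^\pm(t,\cdot)\big)\le C\tau\eps/\lambda.
\]
Since $V(t-\tau,\cdot)=\calF_tV(t,\cdot)$, inequality \eqref{comp} shows that
$e^\pm(t):=\sup_{h\Z^d}\big[\pm(u^\pm-V)(t,\cdot)\big]$ satisfies
\[
e^\pm(t-\tau)\le e^\pm(t)+C\tau\eps/\lambda.
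\]
Also $e^\pm(T)\le C\eps$, by \eqref{der} and \eqref{tilde}. Thus
$e^\pm\le C\eps/\lambda$ at all grid times, and \eqref{der} yields
$|w-V|\le C\eps/\lambda$ on $\Omega$. Together with Lemma \ref{L.w}, this proves
\eqref{rate}.

For (a), take $\lambda=c_0$. For (b), take $\lambda=\nu_h$ and note that
$h^{1/2}\le\nu_h^{3/2}$.
\end{proof}

\end{document}
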